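\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\bG}{\bar\Gamma}
\DeclareMathOperator{\tr}{tr}

\title{Uniform deviation bounds for inverse Gram matrices at every aspect ratio: Precision matrices and condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a sample covariance matrix on a set of directions is governed by the Gaussian width of that set. We prove the corresponding theorem for the inverse. Let $Z$ be an $n\times p$ matrix, $n>p$, whose rows are independent, isotropic and satisfy the Hanson--Wright inequality. Outside an event of probability $Ce^{-c(n-p)}$, the matrix $(n-p)(Z^\top Z)^{-1}$ obeys, on every bounded set, the same deviation inequality as a sample covariance matrix of $n-p$ observations. There are no logarithmic factors, and the constants do not depend on $p/n$. The inequality extends to regularized inverses, where $p>n$ is allowed and an effective number of degrees of freedom replaces $n-p$. When $n-p$ exceeds a constant, the unregularized bound holds in expectation for independent entries with bounded densities, and it is sharp on every set for Gaussian entries. This gives a Koltchinskii--Lounici theorem for the precision matrix $\Theta$: for Gaussian data, the rescaled inverse sample covariance matrix has expected operator-norm error of order $\|\Theta\|\{\sqrt{\er/(n-p)}+\er/(n-p)\}$, where $\er=\tr\Theta/\|\Theta\|$. We also find the corresponding Gaussian minimax rate, and the order of the condition number of a tall design with arbitrary nonsingular covariance.
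\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times p}$ have independent centered rows with covariance $\Sigma$, and let $S=X^\top X/n$. The error of $S$ is well understood. For Gaussian rows, Koltchinskii and Lounici \cite{KL} proved that
\begin{equation}\label{eq:KL}
\E\|S-\Sigma\|\asymp\|\Sigma\|\left(\sqrt{\frac{\er(\Sigma)}{n}}+\frac{\er(\Sigma)}{n}\right),
\qquad \er(\Sigma)=\frac{\tr\Sigma}{\|\Sigma\|}.
\end{equation}
The upper bound is one case of a general principle \cite{Gordon,KM,Dirksen,LMPV}. For isotropic sub-Gaussian rows, the error of $S$ on a set $T$ of unit vectors is at most of order $w(T)/\sqrt n+w(T)^2/n$, where $w(T)$ is the Gaussian width. The ambient dimension plays no role.

Least squares, discriminant analysis and graphical models depend on $S^{-1}$ and on the precision matrix $\Theta=\Sigma^{-1}$. Sarkar, Khare and Srivastava \cite{SKS} recently obtained moment bounds for the smallest singular value and the condition number of a Gaussian design, and deduced the rate $\sqrt{p/n}$ for $\|S^{-1}-\Theta\|$. They assume that the spectrum of $\Sigma$ is bounded above and below, and their constants are uniform only if $p/n$ stays away from $1$. Their bound on the smallest singular value applies a net argument to the exact inverse chi-squared law of $t^\top S^{-1}t$, and they identify the loss of this law as the obstacle to treating other designs.

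This raises the question of whether the inverse has a theory as complete as that of $S$. Such a theory cannot be obtained by perturbation. When $p$ is comparable to $n$, the matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is not close to the identity, and its inverse has norm of order $n^2/(n-p)^2$.

Our main result, Theorem~\ref{thm:main}, answers the question when the whitened rows satisfy the Hanson--Wright inequality. Their coordinates may be dependent. Put $m=n-p$ and
\[
\widehat\Theta=m\,(X^\top X)^{-1}.
\]
Outside an event of probability $Ce^{-cm}$, the matrix $\widehat\Theta$ satisfies on every bounded set the deviation inequality of a \emph{sample covariance matrix of $m$ observations from $N(0,\Theta)$}. The constants depend only on the Hanson--Wright constant, so the statement is informative even when $m$ is a large constant and $p\to\infty$. The theorem also covers an arbitrary positive semidefinite penalty, with a suitable definition of $m$. For $m$ above a constant, Theorem~\ref{thm:moments} gives the moment version of the unpenalized bound when the whitened entries are independent and have bounded densities. Theorem~\ref{thm:sharp} shows that for Gaussian rows the bound is attained on every set.

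Section~\ref{sec:app} contains three applications. The first is the analogue of \eqref{eq:KL}. For Gaussian rows, any $\Sigma\succ0$, and $n-p$ above an absolute constant,
\begin{equation}\label{eq:KLinv}
\E\|\widehat\Theta-\Theta\|\asymp\|\Theta\|\left(\sqrt{\frac{\er(\Theta)}{n-p}}+\frac{\er(\Theta)}{n-p}\right).
\end{equation}
Thus $p+C\er(\Theta)/\varepsilon^2$ observations give relative error $\varepsilon\le1$, and Theorem~\ref{thm:minimax} shows that this is minimax optimal. The second application determines the order of the smallest singular value and the condition number of a tall design, with no restriction on the spectrum of $\Sigma\succ0$. The third is a uniform approximation of ridge resolvents and of the projection onto the null space of a wide design.

Several earlier results are close to ours. In the Gaussian case, the role of $n-p$ is visible in the consistency of inverse Wishart laws under marginalization \cite{Dawid}. Rudelson and Vershynin \cite{RV09} found the optimal lower bound on the smallest singular value for i.i.d.\ sub-Gaussian entries, which in our setting corresponds to taking $T$ to be the whole sphere. Letwin and Polavarapu \cite{LP} treated a square matrix with independent entries multiplied by a deterministic one. When $n$ exceeds a large multiple of $p$, there are results on negative moments \cite{Mourtada}, on the bias of $S^{-1}$ \cite{DLDM}, and on its error along subspaces \cite{KK}. The expected null-space projection was approximated in \cite{DLLM} under a stable rank condition.

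Anisotropic local laws \cite{KY,MM} and dimension-free deterministic equivalents \cite{CM,MS} approximate a regularized inverse on a fixed test vector or matrix; see also \cite{Cheng}. Local laws reach spectral parameters near the bulk, which we do not consider. However, the bounds in \cite{KY,MM,CM,MS} lose factors that grow with $n$, and they are stated with polynomially small failure probabilities. A bound by the Gaussian width of an arbitrary set calls for Bernstein tails with no such loss, including tails far below $e^{-m}$. Proving them is the main work of this paper.

We reveal the rows one at a time while moving the spectral parameter. This device comes from the barrier method \cite{BSS,SV}, the method of characteristics \cite{vSW}, and especially the martingale interpolation of Cheng and Montanari \cite{CM}. The interpolation becomes unstable as $p/n\to1$. Our new ingredients are an exact identity that cancels the instability, and a comparison of two interpolations that controls the terms left over.

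The paper is organized as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} proves the deviation inequality, its moment version and its sharpness. Section~\ref{sec:app} gives the applications, and Section~\ref{sec:lim} discusses the assumptions. Two auxiliary proofs are in the appendix.

\subsection{Notation and definitions}\label{sec:notation}

We write $|x|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for the operator, Frobenius and nuclear norms. A scalar added to a matrix stands for that multiple of the identity. The sub-exponential norm of a random variable is $\|\cdot\|_{\psi_1}$. For a nonempty bounded set $T\subset\R^p$ and $g\sim N(0,I_p)$, put
\[
\Delta(T)=\sup_{t\in T}|t|,\qquad w(T)=\E\sup_{t\in T}|\langle g,t\rangle|,\qquad \|A\|_T=\sup_{s,t\in T}|s^\top At|,
\]
and
\[
\Psi_m(T,u)=\frac{\Delta(T)\{w(T)+\sqrt u\,\Delta(T)\}}{\sqrt m}+\frac{\{w(T)+\sqrt u\,\Delta(T)\}^2}{m}.
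\]
Up to a constant, $\Psi_m(T,u)$ is the standard bound on $\|S-I\|_T$ for $m$ isotropic sub-Gaussian observations at confidence level $1-e^{-u}$ \cite{Dirksen}.

Throughout, $Z$ is an $n\times p$ matrix with independent rows $z_1,\dots,z_n$ such that $\E z_iz_i^\top=I$, and $W=Z^\top Z$. We assume that, for some $K\ge1$, every symmetric $A$ and every $u\ge0$,
\begin{equation}\label{H}
\PP\Big(|z_i^\top Az_i-\tr A|>K\big(\sqrt u\,\|A\|_F+u\|A\|\big)\Big)\le2e^{-u}.\tag{H}
\end{equation}
This is the Hanson--Wright inequality. It holds for vectors with independent centered sub-Gaussian coordinates \cite{RV13}, and for centered vectors with the convex concentration property \cite{Adamczak}. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants implicit in $\asymp$ depend only on $K$.

Condition \eqref{H} implies that the rows are sub-Gaussian. Hence the matrix deviation inequality of \cite{LMPV} applies. If $Z'$ consists of $k$ given rows of $Z$, then with probability at least $1-2e^{-u}$,
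\begin{equation}\label{eq:MD}
\sup_{t\in T}\Big||Z't|-\sqrt k\,|t|\Big|\le C\{w(T)+\sqrt u\,\Delta(T)\}.
\end{equation}

\section{Main results}\label{sec:main}

For a matrix $A\succeq0$ and $b>0$, define
\[
F_A(b)=b+\tr\big[b(b+A)^{-1}\big],\qquad D_A(b)=bF_A'(b)=b+\tr\big[bA(b+A)^{-2}\big].
\]
The function $F_A$ is concave and increases from $\dim\ker A$ to infinity. An eigenvalue $x$ of $A$ contributes $bx/\{(b+x)(2b+x)\}$ to $F_A(2b)-F_A(b)$. Comparing term by term gives
\begin{equation}\label{eq:FD}
F_A(2b)-F_A(b)\le D_A(b')\le2\{F_A(2b)-F_A(b)\}\qquad\text{for }b'\in\{b,2b\}.
\end{equation}

Fix a deterministic matrix $\Lambda\succeq0$ with $\dim\ker\Lambda<n$. Define $a$ and $m$ by
\begin{equation}\label{eq:am}
F_\Lambda(a)=n,\qquad m=D_\Lambda(a)=n-\tr\big[a^2(a+\Lambda)^{-2}\big].
\end{equation}
Then $0<a\le m\le n$. We study
\[
M=(a+\Lambda)^{1/2}(W+\Lambda)^{-1}(a+\Lambda)^{1/2},\qquad
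\zeta=1+\frac{am}{n\,\lambda_{\min}(W+\Lambda)},
\]
where $\zeta=\infty$ if $W+\Lambda$ is singular. The principal case is $\Lambda=0$, in which
\[
a=m=n-p,\qquad M=(n-p)W^{-1}.
\]

\begin{thm}[Deviation inequality for inverse Gram matrices]\label{thm:main}
Assume \eqref{H}, and let $\Lambda\succeq0$ satisfy $\dim\ker\Lambda<n$.
\begin{enumerate}
\item[(i)] $\PP(\zeta>C)\le Ce^{-cm}$.
\item[(ii)] For every bounded $T\subset\R^p$ and every $u\ge1$,
\[
\PP\big(\zeta<\infty,\ \|M-I\|_T>C\zeta\,\Psi_m(T,u)\big)\le Ce^{-u}.
\]
\end{enumerate}
In particular, with probability at least $1-Ce^{-u}-Ce^{-cm}$, the matrix $W+\Lambda$ is invertible and
\[
\|M-I\|_T\le C\,\Psi_m(T,u).
\]
\end{thm}

We first describe the proof. Put $A_i=\Lambda+\sum_{j\le i}z_jz_j^\top$. Given $b>0$, the \emph{flow started at $b$} is defined by
\begin{equation}\label{eq:flow}
\nu=F_\Lambda(b),\quad \delta=\frac b\nu,\quad \ell_i=\delta(\nu-i),\quad
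\Gamma_i=\delta(A_i+\ell_i)^{-1},\quad \sigma_i=\delta+\tr\Gamma_i .
\end{equation}
Note that $\sigma_0=1$. Each step replaces one copy of $\delta I$ by $z_{i+1}z_{i+1}^\top$. For $b=a$, the flow runs from $\delta(a+\Lambda)^{-1}$ to $\delta(W+\Lambda)^{-1}$.

The matrix $\Gamma_i$ is nearly a martingale as long as $\sigma_i$ stays close to $1$. The difficulty is that an early error in $\sigma_i$ can be magnified by the factor $n/m$. We therefore follow the magnified error $R_i(\sigma_i-1)$, where $R_i$ decreases by one at each step. Its increments involve $\Gamma_i-R_i\Gamma_i^2$, which is small when $R_i\Gamma_i$ is close to a projection (Lemma~\ref{lem:flow}). Two flows, started at $b$ and $2b$, force this property on each other until near the end (Lemma~\ref{lem:two}). A bound on the smallest eigenvalue covers the last steps (Lemma~\ref{lem:edge}). This yields Bernstein tails for a fixed vector, and chaining completes the proof.

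We begin with an estimate for one row. Its proof is in Appendix~\ref{app:step}.

\begin{lem}\label{lem:step}
Let $L\ge1$, $R\ge2L$, $\delta>0$ and $0\preceq\Gamma\preceq L/R$. Suppose that $\sigma=\delta+\tr\Gamma$ satisfies $|\sigma-1|\le1/4$. For a row $z$ of $Z$, put $Y=\delta+z^\top\Gamma(I-\Gamma)^{-1}z$. Then $\PP(Y<1/2)\le2e^{-cR}$. Moreover, for $\alpha\ge0$ and symmetric $V$, the variable
\[
\xi=\mathbf 1_{\{Y\ge1/2\}}\left(\frac{\alpha+z^\top Vz}{Y}-\alpha-\tr V\right)
\]
satisfies
\[
\|\xi\|_{\psi_1}\le C(\alpha+\|V\|_1),\qquad |\E\xi|\le C(\alpha+\|V\|_1)\big(R^{-1/2}+|\sigma-1|\big).
\]
Here $c,C$ depend only on $K$ and $L$.
\end{lem}

Stopping times below refer to the filtration generated by the rows, and $\E_i$ denotes conditional expectation given $z_1,\dots,z_i$.

\begin{lem}[Stability of the flow]\label{lem:flow}
Consider the flow \eqref{eq:flow}. Let $L,\rho\ge1$, let $0\le N\le n$ be an integer, and let $R_i=R_0-i$ be deterministic with $R_N\ge\rho$. Let $\tau\le N$ be a stopping time such that, for all $i<\tau$,
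\begin{equation}\label{eq:apriori}
A_i+\ell_i\succ0,\qquad R_i\|\Gamma_i\|\le L,\qquad R_i\big(\delta+\|\Gamma_i-R_i\Gamma_i^2\|_1\big)\le L\rho(1+\sigma_i).
\end{equation}
Let $B\succeq0$ be deterministic and nonzero, and let $1\le u\le c\rho$. With probability at least $1-Ce^{-u}$, for all $i\le\tau$ we have $A_i+\ell_i\succ0$ and
\[
R_i|\sigma_i-1|\le C\sqrt{u\rho},\qquad
\left|\frac{\tr B\Gamma_i}{\tr B\Gamma_0}-1\right|\le C\sqrt{\frac u\rho}.
\]
Here $c,C$ depend only on $K$ and $L$.
\end{lem}

\begin{proof}
Taking $c$ small, we may assume $\rho\ge2L$. Normalize $B$ so that $\tr B\Gamma_0=1$, and put
\[
U_i=R_i(\sigma_i-1),\qquad f_i=\tr B\Gamma_i .
\]

\emph{Exact increments.} Fix $i<\tau$, and abbreviate $\Gamma=\Gamma_i$, $R=R_i$ and $z=z_{i+1}$. Since $\|\Gamma\|\le1/2$, we have $A_i+\ell_{i+1}\succ0$ and
\[
\bG:=\delta(A_i+\ell_{i+1})^{-1}=\Gamma(I-\Gamma)^{-1}=\Gamma+\Gamma\bG .
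\]
In particular $A_{i+1}+\ell_{i+1}\succ0$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\Gamma_{i+1}=\bG-\frac{\bG zz^\top\bG}{Y_i},\qquad Y_i=\delta+z^\top\bG z .
\end{equation}
Set
\[
H=\bG-(R-1)\bG^2=(\Gamma-R\Gamma^2)(I-\Gamma)^{-2}.
\]
Then $(R-1)z^\top\bG^2z=Y_i-(\delta+z^\top Hz)$. Taking traces in \eqref{eq:SM}, we obtain
\[
U_{i+1}=(R-1)(\sigma_i-1+\tr\Gamma\bG)-1+\frac{\delta+z^\top Hz}{Y_i}.
\]
Since $\Gamma-(R-1)\Gamma\bG=(I-\Gamma)H$, this is the identity
\begin{equation}\label{eq:key}
U_{i+1}-U_i=\left(\frac{\delta+z^\top Hz}{Y_i}-\delta-\tr H\right)+\tr\Gamma H .
\end{equation}
With $V=\bG B\bG$, equation \eqref{eq:SM} also gives
\begin{equation}\label{eq:f}
f_{i+1}-f_i=-\left(\frac{z^\top Vz}{Y_i}-\tr V\right)-\tr B\Gamma\bG^2 .
\end{equation}

\emph{Size of the increments.} Let $\tau'$ be the first $i\le\tau$ at which $|U_i|>\rho/4$ or $f_i>2$, and let $\tau'=\tau$ if there is none. For $i<\tau'$ we have $|\sigma_i-1|\le1/4$, and \eqref{eq:apriori} gives
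\[
\delta+\|H\|_1\le\frac{9L\rho}{R},\quad |\tr\Gamma H|\le\frac{9L^2\rho}{R^2},\quad
\|V\|_1=\tr B\bG^2\le\frac{8L}R,\quad \tr B\Gamma\bG^2\le\frac{8L^2}{R^2}.
\]
We apply Lemma~\ref{lem:step} conditionally on $z_1,\dots,z_i$. The event $\mathcal G$ that $Y_i\ge1/2$ for all $i<\tau'$ has probability at least $1-\sum_{i<N}2e^{-cR_i}\ge1-Ce^{-c\rho}$.

Let $\xi_i$ be the increment of either $U_i/\rho$ or $f_i$ on the event $\{i<\tau',\ Y_i\ge1/2\}$, and zero otherwise. By \eqref{eq:key}, \eqref{eq:f} and Lemma~\ref{lem:step}, its conditional $\psi_1$ norm is at most $C/R_i$. Also, on $\{i<\tau'\}$,
\[
|\E_i\xi_i|\le CR_i^{-3/2}+C|U_i|R_i^{-2}.
\]

\emph{Summation.} We have $\sum_{i<N}R_i^{-2}\le1/\rho$ and $\sum_{i<N}R_i^{-3/2}\le2/\sqrt\rho$. For $|\theta|\le c\rho$,
\[
\E_i\exp\{\theta(\xi_i-\E_i\xi_i)\}\le\exp(C\theta^2/R_i^2).
\]
The maximal inequality for nonnegative supermartingales, with $\theta=\pm c\sqrt{u\rho}$, shows that all partial sums of $\xi_i-\E_i\xi_i$ are bounded in absolute value by $C\sqrt{u/\rho}$, with probability at least $1-2e^{-u}$. Intersect the two resulting events with $\mathcal G$. With probability at least $1-Ce^{-u}$, for all $k\le\tau'$,
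\[
\max\left\{\frac{|U_k|}\rho,\,|f_k-1|\right\}\le C\sqrt{\frac u\rho}+C\sum_{i<k}\frac{\rho}{R_i^2}\cdot\frac{|U_i|}\rho .
\]
By the discrete Gronwall inequality, the left side is at most $C'\sqrt{u/\rho}$. This is at most $1/4$ when $u\le c\rho$ and $c$ is small. Therefore $\tau'=\tau$, and the lemma follows.
\end{proof}

The next lemma verifies \eqref{eq:apriori} as long as the shift $\ell_i$ is not too small.

\begin{lem}[Comparison of two flows]\label{lem:two}
Consider the flow started at $b$, and put $J_i=\nu-i$. Let $\varepsilon\in(0,1]$ and $\rho\ge\varepsilon D_\Lambda(b)$. Let $N$ be an integer with $0\le N\le\min(n,\nu-\rho)$, and let $B\succeq0$ be deterministic. With probability at least $1-Ce^{-c\rho}$, for all $i\le N$,
\[
\sigma_i\le2,\qquad \tr B\Gamma_i\le2\tr B\Gamma_0,\qquad J_i\big(\delta+\|\Gamma_i-J_i\Gamma_i^2\|_1\big)\le6\rho/\varepsilon .
\]
Here $c,C$ depend only on $K$ and $\varepsilon$.
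\end{lem}

\begin{proof}
We may assume that $B\ne0$ and, by enlarging $C$, that $\rho$ is large. Use primes for the flow started at $2b$. By \eqref{eq:FD}, $0\le\nu'-\nu\le\rho/\varepsilon$. For $i\le N$,
\[
\ell_i'=2b(1-i/\nu')\ge2b(1-i/\nu)=2\ell_i>0 .
\]
Since $J_i\Gamma_i=\ell_i(A_i+\ell_i)^{-1}$, we have
\[
J_i\|\Gamma_i\|\le1,\qquad J_i\sigma_i=F_{A_i}(\ell_i),\qquad J_i\big(\delta+\|\Gamma_i-J_i\Gamma_i^2\|_1\big)=D_{A_i}(\ell_i),
\]
and the same holds with primes.

Put $U_i=J_i(\sigma_i-1)$ and $U_i'=J_i'(\sigma_i'-1)$. Both intervals $[\ell_i,2\ell_i]$ and $[\ell_i'/2,\ell_i']$ lie in $[\ell_i,\ell_i']$. Hence \eqref{eq:FD} gives
\[
\max\{D_{A_i}(\ell_i),D_{A_i}(\ell_i')\}\le2\{F_{A_i}(\ell_i')-F_{A_i}(\ell_i)\}=2(\nu'-\nu+U_i'-U_i).
\]
The right side is at most $6\rho/\varepsilon$ whenever $|U_i|,|U_i'|\le\rho$.

Let $\tau$ be the first $i\le N$ with $\max(|U_i|,|U_i'|)>\rho$, and let $\tau=N$ if there is none. Lemma~\ref{lem:flow} applies to both flows with $L=6/\varepsilon$, taking $R_i=J_i$ and $R_i=J_i'$ respectively. Choose $u$ to be a small multiple of $\rho$. With probability at least $1-Ce^{-c\rho}$, we get $|U_i|,|U_i'|\le\rho$ and $\tr B\Gamma_i\le2\tr B\Gamma_0$ for all $i\le\tau$. On this event $\tau=N$, and $\sigma_i\le1+\rho/J_i\le2$.
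\end{proof}

\begin{lem}\label{lem:edge}
With probability at least $1-Ce^{-cm}$, we have $\lambda_{\min}(A_i)\ge cam/n$ for all integers $i\in[n-m/8,n]$.
\end{lem}

\begin{proof}
Let $A\succ0$ be deterministic, and let $Z'$ consist of $k$ given rows. We claim that, for some $c_1=c_1(K)\le1/4$, with probability at least $1-2e^{-c_1k}$,
\begin{equation}\label{eq:sprinkle}
\lambda_{\min}(A+Z'^\top Z')\ge\theta:=\frac{c_1k}{1+\tr A^{-1}} .
\end{equation}
Only unit vectors with $t^\top At\le\theta$ need to be considered. They form a set of Gaussian width at most $(\theta\tr A^{-1})^{1/2}\le\sqrt{c_1k}$. By \eqref{eq:MD} with $u=c_1k$, all of them satisfy $|Z't|^2\ge k/4\ge\theta$ if $c_1$ is small. This proves the claim.

We may assume that $m$ is large. Consider the flow started at $b=a/2$. By concavity and \eqref{eq:FD},
\[
n/2\le\nu\le n-m/2,\qquad D_\Lambda(b)\le2m,\qquad \delta\ge a/(2n).
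\]
Apply Lemma~\ref{lem:two} with $\varepsilon=c_1/48$, $\rho=2\varepsilon m$ and $N=\lfloor\nu-\rho\rfloor$. With probability at least $1-Ce^{-cm}$,
\[
1+\tr(A_N+\ell_N)^{-1}\le2/\delta .
\]
Also $0<\ell_N\le\delta(\rho+1)\le c_1\delta m/16$.

Let $k=\lceil m/4\rceil$, so that $N+k\le n-m/8$. Condition on the first $N$ rows, and apply \eqref{eq:sprinkle} to $A=A_N+\ell_N$ and the next $k$ rows. Outside a further event of probability $2e^{-c_1k}$,
\[
\lambda_{\min}(A_{N+k})\ge\frac{c_1\delta m}8-\ell_N\ge\frac{c_1am}{32n}.
\]
The matrices $A_i$ increase with $i$, so the lemma follows.
\end{proof}

We can now estimate a fixed linear functional of the inverse. Write
\[
G=(W+\Lambda)^{-1},\qquad G_0=(a+\Lambda)^{-1},\qquad \widetilde G=(W+\Lambda+am/n)^{-1}.
\]
Even for Gaussian rows, $G$ can have polynomial tails. We use $\widetilde G$ in its place for deviations of probability below $e^{-cm}$.

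\begin{prop}\label{prop:fixed}
Under the assumptions of Theorem~\ref{thm:main}, let $B\succeq0$ be deterministic.
\begin{enumerate}
\item[(i)] For $1\le u\le cm$, with probability at least $1-Ce^{-u}$, the matrix $G$ exists and
\[
|\tr BG-\tr BG_0|\le C\sqrt{u/m}\,\tr BG_0 .
\]
\item[(ii)] For every $u\ge1$, with probability at least $1-Ce^{-u}$,
\[
\tr B\widetilde G\le C(1+u/m)\tr BG_0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
We may assume $B\neq0$. Use the flow started at $a$. Then $\nu=n$, $\delta=a/n$, $J_i=n-i$, $\Gamma_0=\delta G_0$, and $\Gamma_n=\delta G$ when $G$ exists.

(i) Put $R_i=J_i+m$. We check \eqref{eq:apriori} with $\rho=m$ for all $i<n$. Work on the event of Lemma~\ref{lem:edge}, intersected with the event of Lemma~\ref{lem:two} for the parameters $(\varepsilon,\rho,N)=(1/8,m/8,\lfloor n-m/8\rfloor)$.

If $i\le n-m/8$, then $R_i\le9J_i$. Hence $R_i\|\Gamma_i\|\le9$ and
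\[
\delta+\|\Gamma_i-R_i\Gamma_i^2\|_1\le\frac{6m}{J_i}+m\tr\Gamma_i^2\le\frac{8m}{J_i}\le\frac{72m}{R_i}.
\]
If $i>n-m/8$, then $R_i\le2m$ and $\|\Gamma_i\|\le C/m$. Hence $R_i\|\Gamma_i\|\le C$ and
\[
R_i\big(\delta+\|\Gamma_i-R_i\Gamma_i^2\|_1\big)\le R_i(1+R_i\|\Gamma_i\|)\sigma_i\le Cm\sigma_i .
\]
Fix $L=L(K)$ large enough to cover both cases. Let $\tau$ be the first $i<n$ at which \eqref{eq:apriori} fails, and let $\tau=n$ if there is none. We have shown that $\PP(\tau<n)\le Ce^{-cm}$. Lemma~\ref{lem:flow}, with $N=n$ and $\rho=m$, now gives (i).

(ii) Let $\rho=m+C_0u$ with $C_0=C_0(K)$ large, and put $N=\max(0,\lfloor n-\rho\rfloor)$. Then $m\le J_N\le\rho+1$. With probability at least $1-Ce^{-u}$, we have $\tr B\Gamma_N\le2\tr B\Gamma_0$. This is trivial if $N=0$, and otherwise follows from Lemma~\ref{lem:two} with $\varepsilon=1$. Finally,
\[
A_n+\delta m\succeq\frac m{J_N}(A_N+\delta J_N),
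\]
so $\tr B\widetilde G\le2(J_N/m)\tr BG_0$ on this event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:edge} with $i=n$. For part (ii), we split a chain at the level $2^k\asymp m$, as is done for sample covariance matrices \cite{KM,Dirksen}.

Define the random Euclidean norm
\[
|x|_*^2=|x|^2+x^\top G_0^{-1/2}\widetilde GG_0^{-1/2}x .
\]
On $\{\zeta<\infty\}$ we have $G\preceq\zeta\widetilde G$, and therefore
\begin{equation}\label{eq:CS}
|x^\top(M-I)y|\le\zeta\,|x|_*|y|_*\qquad\text{for all }x,y .
\end{equation}
Let $c_2$ be the constant $c$ in Proposition~\ref{prop:fixed}(i). Apply that proposition to matrices $B$ of rank one, and use polarization. For fixed $x,y$ and $v\ge1$, the applicable one of the following bounds holds with probability at least $1-Ce^{-v}$:
\begin{align}
|x^\top(M-I)y|&\le C\sqrt{v/m}\,|x||y| &&\text{if }v\le c_2m,\label{eq:low}\\
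|x|_*&\le C\sqrt{v/m}\,|x| &&\text{if }v>c_2m.\label{eq:high}
\end{align}

By approximation, we may assume that $T$ is finite. Write $\Delta=\Delta(T)$, $w=w(T)$ and $\gamma=w+\sqrt u\,\Delta$. The majorizing measure theorem \cite{Talagrand} provides maps $\pi_k:T\to T$, equal to the identity for large $k$, such that $\pi_k$ takes at most $2^{2^k}$ values and
\[
\sum_{k\ge0}2^{k/2}|\pi_{k+1}x-\pi_kx|\le Cw\qquad(x\in T).
\]
Put $v_k=8\cdot2^k$. Let $k_0$ be the least $k\ge0$ with $2^k\ge u$, and let $k_1$ be the least $k\ge k_0$ with $v_k>c_2m$.

For $k_0\le k<k_1$ and all $x,y\in T$, apply \eqref{eq:low} with $v=v_k$ to the pairs
\[
(\pi_kx,\pi_ky),\qquad(\pi_{k+1}x-\pi_kx,\ \pi_{k+1}y),\qquad(\pi_kx,\ \pi_{k+1}y-\pi_ky).
\]
For $k\ge k_1$ and all $x\in T$, apply \eqref{eq:high} with $v=v_k$ to $\pi_kx$ and to $\pi_{k+1}x-\pi_kx$. All these bounds hold outside an event of probability at most $C\sum_{k\ge k_0}2^{6\cdot2^k}e^{-v_k}\le Ce^{-u}$. Assume that they hold and that $\zeta<\infty$.

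Write $x'=\pi_{k_1}x$ and $y'=\pi_{k_1}y$. Since $v_{k_1}\le\max(16u,2c_2m)$,
\[
|x-x'|_*\le Cw/\sqrt m,\qquad |x'|_*\le C(\Delta+\gamma/\sqrt m),
\]
and likewise for $y$. By \eqref{eq:CS},
\[
|x^\top(M-I)y-x'^\top(M-I)y'|\le C\zeta\frac w{\sqrt m}\left(\Delta+\frac\gamma{\sqrt m}\right).
\]
If $k_1>k_0$, telescoping from $k_0$ to $k_1$ gives $|x'^\top(M-I)y'|\le C\Delta\gamma/\sqrt m$. If $k_1=k_0$, then \eqref{eq:CS} and \eqref{eq:high} give $|x'^\top(M-I)y'|\le C\zeta u\Delta^2/m$. In either case, $|x^\top(M-I)y|\le C\zeta\Psi_m(T,u)$.
\end{proof}

The variable $\zeta$ does not depend on $T$. A moment bound for this one scalar therefore gives moment bounds on all sets.

\begin{thm}[Moment bounds]\label{thm:moments}
Assume \eqref{H}, and let $m=n-p\ge2$. Suppose that the entries of $Z$ are independent and have densities bounded by $K'$. Then for every bounded $T$ and $1\le r\le cm/\log m$,
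\[
\big(\E\|mW^{-1}-I\|_T^r\big)^{1/r}\le C\,\Psi_m(T,r),
\]
where $c,C$ depend only on $K$ and $K'$.
\end{thm}

\begin{proof}
The matrix $W$ is almost surely invertible. The quantity $1/(W^{-1})_{jj}$ is the squared length of the projection of column $j$ onto the orthogonal complement of the other columns. That complement has dimension $m+1$ and is independent of column $j$. By \cite[Theorem 1.1]{RV15}, the conditional density of the projection is at most $(CK')^{m+1}$. Multiplying by the volume of a ball gives
\[
\PP\big(m(W^{-1})_{jj}>s\big)\le(C/s)^{(m+1)/2}\qquad(s>0).
\]
For small $c$ we have $4r\le m/4$, so $\|(W^{-1})_{jj}\|_{L^{4r}}\le C/m$. Since $\zeta\le1+(m^2/n)\tr W^{-1}$, it follows that $\|\zeta\|_{L^{4r}}\le Cm$.

By Theorem~\ref{thm:main}(i) and the Cauchy--Schwarz inequality, there is $c'=c'(K)$ such that
\[
\|\zeta\|_{L^{2r}}\le C+Cm\,e^{-c'm/(4r)}.
\]
This is bounded when $r\le cm/\log m$ and $c\le c'/4$.

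For $u\ge r$ we have $\Psi_m(T,u)\le(u/r)\Psi_m(T,r)$. Integrating the tail in Theorem~\ref{thm:main}(ii) shows that $\|M-I\|_T/\zeta$ has $L^{2r}$ norm at most $C\Psi_m(T,r)$. A second application of the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For Gaussian rows, both terms of the bound are needed on every set.

\begin{thm}[Sharpness]\label{thm:sharp}
There is an absolute constant $m_0$ with the following property. If $Z$ has i.i.d.\ $N(0,1)$ entries and $m=n-p\ge m_0$, then for every bounded $T$,
\[
\E\|mW^{-1}-I\|_T\asymp\frac{\Delta(T)\,w(T)}{\sqrt m}+\frac{w(T)^2}m,
\]
with absolute constants.
\end{thm}

\begin{proof}
Write $\Delta=\Delta(T)$ and $w=w(T)$. The upper bound is Theorem~\ref{thm:moments} with $r=1$, because $\Delta\le Cw$.

For the lower bound, we may take $T$ closed and rotate it so that $\Delta e_1\in T$. Define the seminorm $h(x)=\sup_{t\in T}|\langle t,x\rangle|$, and let $g'$ be a standard Gaussian vector in $e_1^\perp$. Then $h(e_1)=\Delta$ and $w\le\Delta+\E h(g')$.

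Block inversion gives $Me_1=M_{11}(e_1-\beta)$, where $\beta\in e_1^\perp$ is the coefficient vector in the regression of the first column of $Z$ on the others. The variable $M_{11}\sim m/\chi^2_{m+1}$ is independent of $\beta$. Let $W_{-1}$ be the Gram matrix of the other columns. For a unit vector $v\perp e_1$, the variable $\langle\beta,v\rangle$ is conditionally centered Gaussian, with variance $v^\top W_{-1}^{-1}v\sim1/\chi^2_{m+2}$. Hence $\beta$ has the law of $g'/\chi_{m+2}$, with independent numerator and denominator. In particular,
\[
\E|M_{11}-1|\ge\frac c{\sqrt m},\qquad \E M_{11}\ge\frac12,\qquad \E h(\beta)\ge\frac{\E h(g')}{\sqrt{m+2}} .
\]
Since $\beta$ is symmetric and $h$ is a seminorm,
\[
\E\|M-I\|_T\ge\Delta\,\E h\big((M-I)e_1\big)\ge\Delta\max\big\{\Delta\,\E|M_{11}-1|,\ \E M_{11}\,\E h(\beta)\big\}\ge\frac{c\Delta w}{\sqrt m}.
\]
Next, $t^\top Mt\ge(t^\top Me_1)^2/M_{11}=M_{11}\langle t,e_1-\beta\rangle^2$. Therefore
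\[
\E\|M-I\|_T\ge\tfrac12\max\{\Delta,\E h(\beta)\}^2-\Delta^2\ge cw^2/m-\Delta^2 .
\]
If $cw^2/m\ge2\Delta^2$, this gives the second term. Otherwise the second term is at most a constant times the first.
\end{proof}

\section{Applications to high-dimensional statistics}\label{sec:app}

In this section $X=Z\Sigma^{1/2}$, where $Z$ satisfies \eqref{H} and $\Sigma\succ0$ is arbitrary. We write $\Theta=\Sigma^{-1}$, $\er(\Theta)=\tr\Theta/\|\Theta\|$ and $\varphi(x)=\sqrt x+x$. No constant depends on $\Sigma$.

\subsection{Estimation risk for precision matrices}

Let $m=n-p\ge1$, and recall that $\widehat\Theta=m(X^\top X)^{-1}$.

\begin{thm}[Dimension-free bounds for the precision matrix]\label{thm:precision}
Assume \eqref{H} and $n>p$.
\begin{enumerate}
\item[(i)] For $u\ge1$, with probability at least $1-Ce^{-u}-Ce^{-cm}$, the estimator $\widehat\Theta$ exists and
\[
\|\widehat\Theta-\Theta\|\le C\|\Theta\|\,\varphi\!\left(\frac{\er(\Theta)+u}m\right),\qquad
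\max_{j,k}\frac{|\widehat\Theta_{jk}-\Theta_{jk}|}{\sqrt{\Theta_{jj}\Theta_{kk}}}\le C\varphi\!\left(\frac{\log p+u}m\right).
\]
\item[(ii)] Under the assumptions of Theorem~\ref{thm:moments}, and for $r$ in the range given there, both bounds hold in $L^r$ with $u=r$ and $C=C(K,K')$.
\item[(iii)] If the rows of $X$ are $N(0,\Sigma)$ and $m\ge m_0$, then $\E\|\widehat\Theta-\Theta\|\asymp\|\Theta\|\,\varphi(\er(\Theta)/m)$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $\widehat\Theta-\Theta=\Theta^{1/2}(mW^{-1}-I)\Theta^{1/2}$. For the operator norm, take $T=\{\Theta^{1/2}t:|t|=1\}$. Then $\Delta(T)^2=\|\Theta\|$ and $w(T)^2\asymp\tr\Theta$. For the entries, take $T=\{\Theta^{1/2}e_j/\sqrt{\Theta_{jj}}:j\le p\}$. Then $\Delta(T)=1$ and $w(T)^2\le2\log(2p)$. Now apply Theorems~\ref{thm:main}, \ref{thm:moments} and~\ref{thm:sharp}.
\end{proof}

For example, if $\er(\Theta)$ is bounded, then $\widehat\Theta$ is consistent in relative operator norm as soon as $n-p\to\infty$, however slowly.

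\begin{remark}
The rescaling matters. We have $S^{-1}-\Theta=(n/m)(\widehat\Theta-\Theta)+(p/m)\Theta$. For Gaussian rows, also $\E S^{-1}=n\Theta/(m-1)$. Jensen's inequality and part (iii) then give, for $m\ge m_0$,
\[
\E\|S^{-1}-\Theta\|\asymp\|\Theta\|\left\{\frac pm+\frac nm\,\varphi\!\left(\frac{\er(\Theta)}m\right)\right\}.
\]
This reduces to the rate $\sqrt{p/n}$ of \cite{SKS} when the spectrum of $\Sigma$ is bounded above and below and $p/n$ is bounded away from $1$.
\end{remark}

No estimator can replace $n-p$ by $n$ in \eqref{eq:KLinv}, even when $\er(\Theta)$ is bounded. For $1\le q\le p$, let
\[
\mathcal C_q=\{\Theta\succ0:\ \|\Theta\|\le1,\ \tr\Theta\le q\}.
\]

\begin{thm}[Minimax rate]\label{thm:minimax}
For $n>p$ independent observations from $N(0,\Theta^{-1})$ and $1\le q\le p$,
\[
\inf_{\widetilde\Theta}\sup_{\Theta\in\mathcal C_q}\E\|\widetilde\Theta-\Theta\|\asymp\min\left\{1,\sqrt{\frac q{n-p}}\right\},
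\]
where the infimum is over all estimators and the constants are absolute.
\end{thm}

For the upper bound, use $\widehat\Theta$ and Theorem~\ref{thm:precision}(iii) if $m\ge\max(q,m_0)$, and use the zero estimator otherwise. The lower bound is proved in Appendix~\ref{app:minimax}.

\subsection{Condition numbers under arbitrary covariance}

Let $\kappa(X)=s_{\max}(X)/s_{\min}(X)$ be the ratio of the extreme singular values. The next theorem determines its order for tall designs. In particular, it gives the rate of the divergence as $p/n\uparrow1$ that was established for Gaussian designs in \cite{SKS}.

\begin{thm}\label{thm:cond}
Assume \eqref{H}, and let $m=n-p\ge1$. With probability at least $1-Ce^{-cm}$,
\[
s_{\min}(X)^{-2}\asymp\frac{\|\Theta\|}m+\frac{\tr\Theta}{m^2},\qquad
\kappa(X)^2\asymp\bar\kappa^2:=\|\Sigma\|\|\Theta\|\,\frac nm\left(1+\frac{\er(\Theta)}m\right).
\]
Under the assumptions of Theorem~\ref{thm:moments}, also $\{\E\kappa(X)^r\}^{1/r}\asymp\bar\kappa$ for $1\le r\le cm/\log m$, with constants depending only on $K$ and $K'$.
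\end{thm}

\begin{proof}
We may assume that $m$ is large. Each estimate below holds with probability at least $1-Ce^{-cm}$.

Since $s_{\min}(X)^{-2}=\|\widehat\Theta\|/m$, the upper bound on this quantity follows from Theorem~\ref{thm:precision}(i) with $u=m$. Apply Proposition~\ref{prop:fixed}(i) to a leading eigenvector of $\Theta$, with $u$ a small multiple of $m$. This gives $s_{\min}(X)^{-2}\ge\|\Theta\|/(2m)$. If $n\le8m$, then $\tr\Theta\le8m\|\Theta\|$, and the lower bound is proved.

Suppose that $n>8m$, and put $s=56m^2/(n-8m)$. For $\Lambda=sI$, the solution of \eqref{eq:am} is $a=8m$. Moreover $D_\Lambda(a)\ge8m$ and $ps/(a+s)=7m$. Proposition~\ref{prop:fixed}(i), applied with $\Lambda=0$ and with $\Lambda=sI$, yields
\[
\tr\Theta W^{-1}\ge\frac{\tr\Theta}{2m},\qquad \tr\Theta(W+s)^{-1}\le\frac{\tr\Theta}{4m},\qquad \tr s(W+s)^{-1}\le14m .
\]
Consequently,
\[
\frac{\tr\Theta}{4m}\le\tr\big[W^{-1/2}\Theta W^{-1/2}\,s(W+s)^{-1}\big]\le14m\,\|W^{-1/2}\Theta W^{-1/2}\|=14m\,s_{\min}(X)^{-2}.
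\]
This proves the first assertion.

Since $p<n$, inequality \eqref{eq:MD} gives $s_{\max}(X)^2\asymp n\|\Sigma\|$ with probability at least $1-Ce^{-cn}$. The estimate for $\kappa(X)$ follows, and so does the lower bound on its moments. For the upper bound, \eqref{eq:MD} gives $\|s_{\max}(X)^2\|_{L^r}\le Cn\|\Sigma\|$ for $r\le n$. Combine this with Theorem~\ref{thm:precision}(ii) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
Gradient descent solves a Gram system to relative accuracy $\varepsilon$ in at most $\kappa(X)^2\log(1/\varepsilon)+1$ steps \cite{SKS}. Under the assumptions of Theorem~\ref{thm:moments}, and for $m$ above a constant, the expected number of steps is thus at most $C\bar\kappa^2\log(1/\varepsilon)+1$. Sampling multiplies the population factor $\|\Sigma\|\|\Theta\|$ by order $(n/m)^2$ when $\er(\Theta)\asymp p$, but only by order $n/m$ when $\er(\Theta)\le m$.
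\end{remark}

\subsection{Ridge resolvents and null spaces}

Now let $n$ and $p$ be arbitrary. For $\lambda>0$, put $P_\lambda=\lambda(X^\top X+\lambda)^{-1}$. The conditional bias of ridge regression at a coefficient vector $\beta$ is $-P_\lambda\beta$. When $p>n$ we also allow $\lambda=0$, and $P_0$ is then the orthogonal projection onto $\ker X$. Define the usual effective regularization $\lambda_*>0$ \cite{CM}, together with $m_\lambda$ and $\bar P_\lambda$, by
\[
n-\frac\lambda{\lambda_*}=\tr\Sigma(\Sigma+\lambda_*)^{-1},\qquad
m_\lambda=n-\tr\Sigma^2(\Sigma+\lambda_*)^{-2},\qquad
\bar P_\lambda=\lambda_*(\Sigma+\lambda_*)^{-1}.
\]

\begin{cor}\label{cor:ridge}
Assume \eqref{H}, and let $\lambda>0$, or $\lambda=0$ and $p>n$. For every bounded $T$ and $u\ge1$, with probability at least $1-Ce^{-u}-Ce^{-cm_\lambda}$,
\[
\|P_\lambda-\bar P_\lambda\|_T\le C\,\Psi_{m_\lambda}\big(\bar P_\lambda^{1/2}T,u\big).
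\]
\end{cor}

\begin{proof}
For $\lambda>0$, take $\Lambda=\lambda\Theta$ in Theorem~\ref{thm:main}. Then $a=\lambda/\lambda_*$, $m=m_\lambda$ and $P_\lambda=\bar P_\lambda^{1/2}M\bar P_\lambda^{1/2}$.

If $p>n$, then $m_\lambda$ has a positive limit as $\lambda\downarrow0$, and both sides of the inequality converge to their values at $\lambda=0$. Failure at $\lambda=0$ therefore implies failure for all small $\lambda>0$. Fatou's lemma completes the proof.
\end{proof}

For $\Sigma=I$ and $\lambda=0$, write $d=p-n$. Then $\bar P_\lambda=(d/p)I$ and $m_\lambda=nd/p$. If $d\le n$, the corollary gives $\|(p/d)P_0-I\|_T\le C\Psi_d(T,u)$ with probability at least $1-Ce^{-u}-Ce^{-cd}$. Up to constants, this is the embedding guarantee of a uniformly random $d$-dimensional subspace \cite{Gordon}. It applies, for instance, to the null space of a nearly square matrix of random signs.

\section{Scope of the assumptions and limitations}\label{sec:lim}

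The deviation inequality for $S$ requires only sub-Gaussian rows. For the inverse, that is not enough. Let $z_i=\sqrt2\,\eta_ig_i$, where the $\eta_i$ are Bernoulli$(1/2)$, the $g_i$ are $N(0,I_p)$, and all are independent. These rows are isotropic and sub-Gaussian with an absolute constant. Take $n=4p$ and $N=\sum_i\eta_i$. Given $N\ge p$,
\[
(n-p)(W^{-1})_{11}\sim\frac{3p}{2\chi^2_{N-p+1}} .
\]
Since $N/p\to2$, this tends to $3/2$ in probability as $p\to\infty$. Thus Theorem~\ref{thm:main} fails for a single vector if \eqref{H} is weakened to sub-Gaussianity.

The factor $\zeta$ cannot be removed from Theorem~\ref{thm:main}(ii). For Gaussian rows, $M_{11}\sim m/\chi^2_{m+1}$ has a polynomial tail. Moment bounds also need an assumption beyond \eqref{H}. Indeed, \cite{SKS} constructs i.i.d.\ bounded continuous entries for which $\E s_{\min}(Z)^{-1}=\infty$, and after normalization these satisfy \eqref{H}. Bounded densities enter our argument only through the bound on the moments of $\zeta$.

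Finally, we have proved sharpness on every set only for $\Lambda=0$. Under heavy regularization the inequality can be improved: if $\Lambda=sI$ and $s\to\infty$, then $M\to I$ while $m\to n$.

\appendix
\section{Auxiliary proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Put $\bG=\Gamma(I-\Gamma)^{-1}$. Since $\|\Gamma\|\le L/R\le1/2$ and $\tr\Gamma\le5/4$,
\[
\|\bG\|\le\frac{2L}R,\qquad\|\bG\|_F^2\le\frac{5L}R,\qquad \sigma\le\E Y=\sigma+\tr\Gamma\bG\le\sigma+\frac{3L}R .
\]
As $\sigma\ge3/4$, condition \eqref{H} with $u=cR$ gives $\PP(Y<1/2)\le2e^{-cR}$. Integrating \eqref{H} gives
\[
\|Y-1\|_{L^2}\le|\sigma-1|+CR^{-1/2}.
\]
Let $Q=\alpha+z^\top Vz$. By \eqref{H}, $\|Q\|_{\psi_1}\le C(\alpha+\|V\|_1)$. Since $|\xi|\le2|Q|+|\E Q|$, the bound on $\|\xi\|_{\psi_1}$ follows. Finally,
\[
\xi=\mathbf 1_{\{Y\ge1/2\}}\frac{Q(1-Y)}Y+\mathbf 1_{\{Y\ge1/2\}}(Q-\E Q),
\]
so the Cauchy--Schwarz inequality gives
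\[
|\E\xi|\le2\|Q\|_{L^2}\|Y-1\|_{L^2}+\|Q\|_{L^2}\,\PP(Y<1/2)^{1/2}.
\]
This is at most $C(\alpha+\|V\|_1)(R^{-1/2}+|\sigma-1|)$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax}}\label{app:minimax}

We use Assouad's method. The construction includes a nuisance regression that barely affects $\Theta$ but uses up all except at most $2m$ of the observations.

Put $k=\lfloor\min(q,m)\rfloor$ and $N=n-(p-k)$, so that $k\le N=m+k\le2m$. Let $\eta=c_0/\sqrt N$, where $c_0\le1/4$ is a small absolute constant. For $v\in\{-1,1\}^k$, set
\[
\Omega_v=\tfrac12\big\{I_k+\eta(e_1v^\top+ve_1^\top)\big\}.
\]
Its spectrum lies in $[1/4,3/4]$. If $v$ and $v'$ differ in one coordinate, then $\|\Omega_v-\Omega_{v'}\|_F\le2\eta$. The Kullback--Leibler divergence between $N$ observations from the corresponding centered Gaussian laws is then at most $CN\eta^2$. By Pinsker's inequality, their total variation distance is at most $1/4$ when $c_0$ is small.

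For $B\in\R^{(p-k)\times k}$ and $t>0$, let an observation be
\[
x=(B^\top y+e,\ ty),\qquad y\sim N(0,I_{p-k}),\quad e\sim N(0,\Omega_v^{-1}),
\]
with $y$ and $e$ independent. Its precision matrix $\Theta(v,B,t)$ has quadratic form
\[
(x_1,x_2)\mapsto(x_1-B^\top x_2/t)^\top\Omega_v(x_1-B^\top x_2/t)+|x_2|^2/t^2 .
\]
The upper left block is exactly $\Omega_v$, and $\Theta(v,B,t)\to\operatorname{diag}(\Omega_v,0)$ as $t\to\infty$. For fixed $B$, it therefore belongs to $\mathcal C_q$ for all large $t$.

Let $v$ be uniform, and independently give $B$ i.i.d.\ $N(0,s^2)$ entries. Condition on the $n\times(p-k)$ matrix of the $y$'s, whose singular values $d_j$ are almost surely positive. Rotate the $n\times k$ matrix of first components by a full basis of left singular vectors. Given $v$, its rows become independent centered Gaussian vectors. Of these, $p-k$ have covariances $s^2d_j^2I+\Omega_v^{-1}$, and the remaining $N$ have covariance $\Omega_v^{-1}$.

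As $s\to\infty$, the contribution of the first group to the total variation distance tends to zero. By dominated convergence, we can fix $s$ so that the laws of the data under neighboring $v,v'$ are at distance at most $1/2$. These distances do not depend on $t$. Now fix $t$ so that $\PP(\Theta\notin\mathcal C_q)\le1/8$ under the prior.

Given an estimator $\widetilde\Theta$, let $\hat v_j$ be the sign of $\widetilde\Theta_{j1}-\frac12\mathbf 1_{\{j=1\}}$ for $j\le k$, with ties broken arbitrarily. Let $h$ be the number of indices with $\hat v_j\ne v_j$. Each sign is wrong with probability at least $1/4$, so $\E h\ge k/4$. Moreover,
\[
\|\widetilde\Theta-\Theta\|\ge|(\widetilde\Theta-\Theta)e_1|\ge\frac{\eta\sqrt h}2\ge\frac{\eta h}{2\sqrt k}.
\]
Since $h\le k$, we conclude that
\[
\sup_{\Theta\in\mathcal C_q}\E\|\widetilde\Theta-\Theta\|\ge\frac\eta{2\sqrt k}\left(\frac k4-\frac k8\right)=\frac{c_0}{16}\sqrt{\frac kN}\ge c\min\left\{1,\sqrt{\frac qm}\right\}.
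\]
\qed

\end{document}
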